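\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\def\E{\mathbb E}
\def\P{\mathbb P}
\def\R{\mathbb R}
\def\la{\langle}
\def\ra{\rangle}
\def\op{\mathrm{op}}
\def\HS{\mathrm{HS}}
\def\RG{\mathrm{RG}}
\def\rg{\mathrm{rg}}
\def\dist{\mathrm{dist}}
\def\tO{\widetilde{\mathcal O}}
\def\cA{\mathcal A}
\def\cC{\mathcal C}
\def\cG{\mathcal G}
\def\cK{\mathcal K}
\def\cL{\mathcal L}
\def\cP{\mathcal P}
\def\cU{\mathcal U}
\def\cW{\mathcal W}

\title{The Minimax Regret of Low-Rank Contextual Bandits\\ under a Margin Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study contextual bandits whose covariates are $d\times d$ matrices of bounded Frobenius norm and whose arms have rank-$r$ parameters of bounded nuclear norm. For sparse parameters, margin, arm optimality and eigenvalue conditions make the regret logarithmic in the dimension and in the horizon $T$. We show that low rank does not behave in this way. Under these conditions, with covariances that are as well conditioned as possible, the minimax regret is
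\[
\min\bigl\{T^{3/5},\ d^{1/4}T^{1/2},\ (rd)^{2/3}T^{1/3},\ d^2\bigr\}
\]
up to logarithmic factors, for every rank and horizon. If only restricted eigenvalues are bounded below, the regret grows past the ambient dimension $d^2$: for each fixed $r\ge2$, the last term becomes $\min\{d^{6/5}T^{1/5},d^3\}$. These rates are attained with $\mathcal O(\log T+\log^2d)$ batches. For $T\le\min\{r^2d^3,d^{7/2}\}$ they are attained with $\mathcal O(\log T)$ batches under the margin condition alone. Our algorithm learns a linear subspace that nearly contains the reward function, which can be done more accurately than estimating the function itself.
\end{abstract}

\section{Introduction}

In many sequential decision problems a user is described by a matrix, such as a medical image, and the reward of each action depends on it through a low-rank coefficient. The hope is that rank plays the role that sparsity plays for vectors. For sparse parameters, Bastani and Bayati \cite{BB} obtained regret polylogarithmic in the dimension and the horizon under margin, arm optimality and compatibility conditions.

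Fan, Wang, Yang and Ye \cite{FWYY} carried these conditions over to matrices. With $\mathcal O(\log T)$ batches they bound the regret by $\mathcal O(r^2\log d\,(\log^2T+\log d))$. The constant in this bound contains $\kappa_0^4/\phi_0^4$, where $\kappa_0$ bounds the Frobenius norm of the covariates and $\phi_0$ is the compatibility constant. For isotropic covariates this factor is of order $d^4$. Their result therefore leaves open how the regret depends on the dimension, and how much is gained from low rank.

Counting parameters suggests the answer $rd\log T$. This is far from the truth, for three reasons. (a) Regret arises from covariates near the decision boundary, whose distribution may be very different from that of the other covariates. (b) On such covariates, a low-rank estimator can make rare but large errors at unknown locations. (c) Under a restricted eigenvalue condition, one part of the parameter can hide another part from the learner. We determine the cost of these effects.

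\subsection{Main Contributions}
\begin{itemize}
\item We find the minimax regret, up to logarithms, for all $r$ and $T$ when the covariance on each optimal region is well conditioned (Theorem~\ref{th1}). The hard instances satisfy the assumptions of \cite{FWYY}, so regret polylogarithmic in both $d$ and $T$ is impossible in that model.
\item Under a restricted eigenvalue condition we find a further regime of order $T^{1/5}$, which ends at $d^3$ for fixed rank (Theorem~\ref{th2}).
\item We bound the regret for arbitrary covariate distributions under the margin condition alone (Theorem~\ref{th3}). It follows that arm optimality and compatibility do not improve the minimax rate when $T\le\min\{r^2d^3,d^{7/2}\}$.
\end{itemize}

\subsection{Related Work}
The margin-based analysis of linear bandits goes back to Goldenshluger and Zeevi \cite{GZ}. For sparse parameters, the bounds of \cite{BB} have been refined and complemented by lower bounds in \cite{LYN,LHO,LS}. For matrix covariates, the closest work besides \cite{FWYY} is that of Li, Barik and Honorio \cite{LBH}. They obtain $\tO(r^{1/3}T^{2/3})$ regret without a margin condition, treating a restricted eigenvalue as a constant. Reductions to regression \cite{FR} give $\tO(\sqrt{rdT})$ in our model. The low-rank bandits of \cite{Jun,Lu,Jedra}, in which the agent selects a matrix or a column, are different problems. We know of no earlier matching bounds for the model of \cite{FWYY}.

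We use several existing ideas. Elimination by accuracy levels is due to Auer \cite{Auer}. Predictors that may abstain drive the active learning method of Zhang and Chaudhuri \cite{ZC}. Our masking construction is related in spirit to the lower bounds of Cai and Guo \cite{CG} for confidence intervals in sparse regression, and we analyze it by the second moment method.

\subsection{Notation}
We regard $\R^{d\times d}$ as a Euclidean space with the Frobenius norm $\|\cdot\|$. The nuclear, operator and Hilbert--Schmidt norms are $\|\cdot\|_N$, $\|\cdot\|_\op$ and $\|\cdot\|_\HS$. The operator $E\mapsto\la X,E\ra X$ is written $X\otimes X$. A random vector $Z$ is $v$-subgaussian if $\E e^{\la a,Z\ra}\le e^{v\|a\|^2/2}$ for all $a$.

The symbol $\lesssim$ hides constants that depend only on the quantities $K,C_m,h,p_*,\phi$ introduced below, and $\tO$ also hides a fixed power of $\log(dT)$. We take $T\ge2$ and $\Lambda=\lceil C_0\log(dT)\rceil$, where $C_0$ is large compared with all hidden constants. ``With high probability'' (w.h.p.) means with probability $1-\mathcal O(T^{-3})$.

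\section{Preliminaries}

There are $K$ arms with unknown parameters $\Theta_1,\dots,\Theta_K\in\R^{d\times d}$. At time $t$ the agent observes a covariate $X_t$, selects an arm $\pi_t$, and earns $\la X_t,\Theta_{\pi_t}\ra+\varepsilon_t$. The covariates are i.i.d.\ with an unknown law. The noise variables are i.i.d., $1$-subgaussian and independent of the covariates. The cumulative regret is
\[
\RG(T)=\sum_{t=1}^T\E\Bigl[\max_k\la X_t,\Theta_k-\Theta_{\pi_t}\ra\Bigr].
\]
For a fixed, possibly randomized, rule $\pi$ from covariates to arms, $\rg(\pi)$ denotes its expected regret in one round.

A batched algorithm sees rewards only at the points of a grid fixed in advance. All our algorithms are batched. Our lower bounds hold for fully sequential algorithms.

\section{Algorithm}\label{sec:alg}

Let $\cP$ be the set of matrices of rank at most $r$ and nuclear norm at most $1$. A \emph{cover} of $\Theta\in\cP$ is a pair $(\cC,B)$ such that $\cC\subset\cP$ is finite, $B\le1$, and $\min_{c\in\cC}\|\Theta-c\|\le B$. The \emph{trivial cover} is $(\{0\},1)$. Given an accuracy $\gamma\in(0,1)$, we write
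\[
\beta=B^2/\gamma^2,\qquad H=\log|\cC|.
\]
We call $(\gamma,R)$ \emph{admissible} for the cover if $R\gamma\ge1$, $H\le\Lambda^7R^2\gamma^4$, and at least one of the following holds:
\begin{equation}\label{adm}
\text{(a) } R\ge\frac\beta\gamma,\qquad
\text{(b) } R\ge\frac{\sqrt d}{\gamma^2},\qquad
\text{(c) } R\ge\frac{\max\{rd,\sqrt r\,\beta^{3/4}\}}{\gamma}.
\end{equation}
Up to logarithms, $R$ will be the regret paid to learn a rule with one-round regret $\gamma^2$.

\subsection{Selective Elimination}

This routine uses the estimator of Proposition~\ref{p:reg} below, which returns a prediction function $\hat f$ and a set $G$ of covariates on which the prediction is trusted. Define
\[
\Delta_\ell=2^{-\ell},\qquad \ell_*=\min\{\ell\ge0:\Delta_\ell\le\Lambda\gamma\},\qquad n_\ell=\Lambda^9\lceil R\Delta_\ell\rceil/\Delta_\ell^2 .
\]

\medskip\noindent\textbf{Algorithm 1.} The inputs are $\gamma$, $R$, a set $\cK$ of arms, and a cover for each arm. Every covariate $x$ has a level $\ell(x)$, initially $0$, and an active set $\cA(x)$, initially $\cK$. It is \emph{open} if $\ell(x)<\ell_*$ and $|\cA(x)|\ge2$. For $j=1,\dots,\lceil\log_{3/2}\gamma^{-2}\rceil$:
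\begin{enumerate}
\item For a batch of $t_j=\lceil\Lambda^{10}R(3/2)^j\rceil$ rounds, play a uniformly random arm of $\cA(X_t)$.
\item Let $S_{\ell,k}$ be the set of open $x$ with $\ell(x)=\ell$ and $k\in\cA(x)$. If the batch has at least $4n_\ell$ plays of arm $k$ in $S_{\ell,k}$, apply the estimator with tolerance $\Delta_\ell$ to the first $4n_\ell$ of them, obtaining $(\hat f_{\ell,k},G_{\ell,k})$. Otherwise set $G_{\ell,k}=\emptyset$.
\item \emph{Promote} each open $x$ of level $\ell$ that lies in $G_{\ell,k}$ for all $k\in\cA(x)$. That is, raise its level by one and keep only the active arms whose predictions are within $2\Delta_\ell$ of the largest.
\end{enumerate}
The output is the rule that plays uniformly on the final active set.

\subsection{Elimination with Localization}

A good rule also collects informative samples at little cost. We use them to build covers of small radius. Let
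\begin{equation}\label{Rg}
D=rd^3,\qquad R(\gamma)=\min\Bigl\{\frac1{\gamma^{3}},\ \frac{\sqrt d}{\gamma^2},\ \frac{rd}{\gamma},\ \sqrt{\frac D\gamma},\ D\Bigr\}.
\end{equation}
Fix a $T^{-2}$-net $\mathcal N\subset\cP$ with $\log|\mathcal N|\lesssim rd\log T$ (Lemma~\ref{l:tech}(e)).

\medskip\noindent\textbf{Algorithm 2.} Obtain a rule $\pi$ from Algorithm 1 with $\gamma=\Lambda^{-4}$, $R=\gamma^{-3}$, all arms and trivial covers. In epoch $i=1,2,\dots$, set $\gamma=2^{-i}\Lambda^{-4}$, $R=R(\gamma)$ and $B=\min\{1,\gamma\sqrt{D/R}\}$, and do the following.
\begin{enumerate}
\item Play $\pi$ for a batch of $\tau=\lceil\Lambda^2R/\gamma^2\rceil$ rounds. Let $\cK$ be the set of arms played at least $p_*\tau/2$ times.
\item If $B=1$, or if $R$ equals one of the first two terms in \eqref{Rg}, use trivial covers. Otherwise, for $k\in\cK$, let $\mathcal V_k$ consist of the points of $\mathcal N$ whose residual sum of squares for arm $k$ in this batch is within $\Lambda rd$ of the minimum over $\mathcal N$. Use the cover $(\cC_k,B)$, where $\cC_k$ is a maximal $B/2$-separated subset of $\mathcal V_k$.
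\item If $\gamma>1/D$, replace $\pi$ by the output of Algorithm 1 with these inputs. Otherwise replace $\pi$ by the greedy rule for one element of each $\cC_k$, $k\in\cK$.
\end{enumerate}
Both algorithms stop when the horizon is reached.

\section{Theoretical Results}

\begin{assumption}[Parameter set]\label{a1}
We have $\|X\|\le1$ almost surely, and $\Theta_k\in\cP$ for all $k$.
\end{assumption}

\begin{assumption}[Margin condition]\label{a2}
For $k\ne j$ and $u>0$, we have $\P(|\la X,\Theta_k-\Theta_j\ra|\le u)\le C_mu$.
\end{assumption}

\begin{assumption}[Arm optimality]\label{a3}
Let $\cU_k$ be the set of covariates on which arm $k$ beats every other arm by more than $h$. Let $\cK_o$ be the set of arms with $\P(X\in\cU_k)\ge p_*$. Every arm outside $\cK_o$ is almost surely worse than the best arm by more than $h$.
\end{assumption}

\begin{assumption}[Restricted eigenvalue]\label{a4}
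For every $k\in\cK_o$ and every matrix $E$ of rank at most $2r$,
\begin{equation}\label{RE}
\E\bigl[\la X,E\ra^2\mid X\in\cU_k\bigr]\ge\frac{\phi^2}{d^2}\|E\|^2 .
\end{equation}
\end{assumption}

We call the instance \emph{nonsingular} if \eqref{RE} holds for all $E$. The scale $d^{-2}$ is the largest possible, since summing \eqref{RE} over the matrix units gives $\phi\le1$.

Assumptions \ref{a1}--\ref{a3} are those of \cite{FWYY} with unit norm bounds. We exclude exact ties, as that paper does in its sparse model. Its compatibility condition is stated on a cone around each true parameter, and nonsingular instances satisfy it with $\phi_0=\phi/(4d)$.

In the lower bounds below, $d\ge16$, $K=2$, $C_m=4$, $h=p_*=1/4$, the noise is standard Gaussian, and $\phi$ is a small absolute constant. Define
\[
\Psi=\min\bigl\{T^{3/5},\ d^{1/4}T^{1/2},\ (rd)^{2/3}T^{1/3}\bigr\}.
\]

\begin{theorem}[Nonsingular covariances]\label{th1}
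Let $1\le r\le d$, and consider nonsingular instances satisfying Assumptions \ref{a1}--\ref{a4}. An algorithm with $\mathcal O(\log T+\log^2d)$ batches has $\RG(T)=\tO(\min\{\Psi,d^2\})$ on all of them. Every algorithm has $\RG(T)\gtrsim\min\{\Psi,d^2\}$ on one of them.
\end{theorem}

Up to logarithms, the rank therefore affects the minimax rate only when $r<d^{1/4}$ and $r^4d^{5/2}<T<d^4/r^2$. A guarantee that is polylogarithmic in $T$ must pay the full dimension $d^2$, even for rank one.

\begin{theorem}[Restricted eigenvalues]\label{th2}
Under Assumptions \ref{a1}--\ref{a4}, Algorithm 2 uses $\mathcal O(\log T+\log^2d)$ batches and has
\[
\RG(T)=\tO\bigl(\min\{\Psi,\ (rd^3)^{2/5}T^{1/5},\ rd^3\}\bigr).
\]
If $2\le r\le d^{1/4}$, every algorithm has, on some instance satisfying these assumptions,
\[
\RG(T)\gtrsim\min\{\Psi,\ (rd^3)^{2/5}T^{1/5},\ d^3/r\}.
\]
\end{theorem}

The two bounds match for all $T$ when $r$ is fixed, and also match in $r$ when $T\le d^9/r^7$. For fixed $r\ge2$ the rates are as follows.
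\[
\begin{array}{c|ccccc}
\text{range of }T&[2,d^{5/2}]&[d^{5/2},r^4d^{5/2}]&[r^4d^{5/2},d^4/r^2]&[d^4/r^2,d^9]&[d^9,\infty)\\\hline
\text{nonsingular}&T^{3/5}&d^{1/4}T^{1/2}&(rd)^{2/3}T^{1/3}&d^2&d^2\\
\text{restricted}&T^{3/5}&d^{1/4}T^{1/2}&(rd)^{2/3}T^{1/3}&d^{6/5}T^{1/5}&d^3
\end{array}
\]

\begin{theorem}[Margin condition alone]\label{th3}
Under Assumptions \ref{a1} and \ref{a2}, Algorithm 1 with suitable $(\gamma,R)$ uses $\mathcal O(\log T)$ batches and has
\[
\RG(T)=\tO\Bigl(\min\bigl\{T^{3/5},\ d^{1/4}T^{1/2},\ (rd)^{2/3}T^{1/3}+r^{2/9}T^{5/9}\bigr\}\Bigr).
\]
\end{theorem}

If $T\le\min\{r^2d^3,d^{7/2}\}$, this bound is $\tO(\Psi)$ and $\Psi\le d^2$. Hence, in this range, $\Psi$ is the minimax rate for every class that contains the nonsingular instances and satisfies Assumptions \ref{a1} and \ref{a2}. One such class is obtained by replacing Assumption~\ref{a4} with the cone condition of \cite{FWYY}, for $\phi_0$ a small multiple of $1/d$.

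\section{Proof Sketch}

This section states the three steps of the upper bounds and explains the lower bounds. Full proofs are in the appendix.

\subsection{Selective Regression}

With $n$ samples, least squares on an $m$-dimensional space has pointwise error about $\sqrt{m/n}$ on covariates of moderate leverage. For a tolerance $\Delta$ we can thus afford $m\approx n\Delta^2$. The remaining error is the distance from the reward function to the space, so it suffices to learn a good space.

Estimating a rank-$r$ parameter can cost squared prediction error $rd/n$. Learning a good space can cost much less, because for each block of the parameter only one of its two singular subspaces is needed. We choose the side that is cheaper to describe and select it by a quadratic statistic (Lemma~\ref{l:sub}).

\begin{proposition}\label{p:reg}
Let $(\gamma,R)$ be admissible for a given cover of $\Theta\in\cP$. Let $\Delta\in[\gamma,1]$ be a power of $2$, $m=\lceil R\Delta\rceil$ and $n=\Lambda^9m/\Delta^2\le T$. Let $\nu$ be any law on the unit ball, and let $f=\la\cdot,\Theta\ra$. From $4n$ independent samples $(X,f(X)+\varepsilon)$ with $X\sim\nu$, one can construct $\hat f$ and $G$ such that w.h.p.
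\[
\nu(G^c)\le2/\Lambda,\qquad \int_G(\hat f-f)^2\,\mathbf 1\{|\hat f-f|>\Delta\}\,d\nu\lesssim\gamma^2 .
\]
\end{proposition}

\subsection{From Selective Regression to Regret}

Any level that incurs regret well above $R$ in a batch supplies enough samples to promote most of its covariates. By the margin condition, only mass $\mathcal O(\Delta_\ell)$ reaches level $\ell$ with two active arms. Wrong eliminations at that level then cost about $\Delta_\ell\cdot\gamma^2/\Delta_\ell=\gamma^2$ per round.

\begin{proposition}\label{p:elim}
Suppose that Assumptions \ref{a1} and \ref{a2} hold, that $\cK$ almost surely contains the best arm, and that $(\gamma,R)$ is admissible for each arm's cover. Let $\pi^j$ be the rule used in batch $j$ of Algorithm 1. Then w.h.p.\ $\sum_jt_j\,\rg(\pi^j)\lesssim\Lambda^{12}R$, and if the algorithm finishes, its output has $\rg(\pi)\lesssim\Lambda^2\gamma^2$.
\end{proposition}

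\subsection{Localization}

A rule of small regret may still miss a small part of $\cU_k$, and this can destroy \eqref{RE}. Forced sampling to repair it would be too expensive. However, the missed part affects only a few directions, so the data confine $\Theta_k$ to a short list of small balls.

\begin{proposition}\label{p:loc}
Suppose that Assumptions \ref{a1}, \ref{a3} and \ref{a4} hold. Suppose that an epoch of Algorithm 2 starts with $\rg(\pi)\lesssim\Lambda^2\gamma^2$ and completes its first batch. Then w.h.p.\ $\cK=\cK_o$, and each pair built in Step 2 is a cover of $\Theta_k$ with $H\le\Lambda^4d^2\gamma^2$.
\end{proposition}

\subsection{Lower Bounds}

We hide $q$ signs of size $\eta$ in a few rows of $\Theta_1$. The covariates that test these signs have total probability $\eta$, which the margin condition allows. As long as the signs remain unknown, the regret is of order $T\eta^2$.

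In the nonsingular case the other covariates reveal the signs once $T\eta^2\approx d^2$. Under \eqref{RE} they may reveal only the sum of each sign and a linear functional of a second block. A random low-rank matrix in that block can nearly cancel the signs while remaining almost undetectable. This extends the lower bound beyond $d^2$.

\section{Conclusions}

We have determined how the regret of low-rank contextual bandits under a margin condition depends on the dimension and the horizon. Low rank helps at intermediate horizons, but it does not give the logarithmic dimension dependence familiar from sparse models.

Some questions remain. Our estimators search over nets and do not run in polynomial time, and we have not optimized the logarithmic factors or the number of batches. In Theorem~\ref{th2}, the final plateau is located only between $d^3/r$ and $rd^3$. Under the cone condition of \cite{FWYY}, the lower bound of Theorem~\ref{th1} holds at all horizons, but we have matched it only for $T\le\min\{r^2d^3,d^{7/2}\}$.

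\begin{thebibliography}{99}\small
\bibitem{Auer} P. Auer. Using confidence bounds for exploitation-exploration trade-offs. \emph{JMLR}, 2002.
\bibitem{BB} H. Bastani and M. Bayati. Online decision making with high-dimensional covariates. \emph{Operations Research}, 2020.
\bibitem{CG} T. T. Cai and Z. Guo. Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. \emph{Annals of Statistics}, 2017.
\bibitem{CP} E. Cand\`es and Y. Plan. Tight oracle inequalities for low-rank matrix recovery from a minimal number of noisy random measurements. \emph{IEEE Trans. Inform. Theory}, 2011.
\bibitem{FWYY} J. Fan, Z. Wang, Z. Yang and C. Ye. Provably efficient high-dimensional bandit learning with batched feedbacks. arXiv:2311.13180, 2023.
\bibitem{FR} D. Foster and A. Rakhlin. Beyond UCB: optimal and efficient contextual bandits with regression oracles. \emph{ICML}, 2020.
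\bibitem{GZ} A. Goldenshluger and A. Zeevi. A linear response bandit problem. \emph{Stochastic Systems}, 2013.
\bibitem{Jedra} Y. Jedra, W. R\'eveillard, S. Stojanovic and A. Proutiere. Low-rank bandits via tight two-to-infinity singular subspace recovery. arXiv:2402.15739, 2024.
\bibitem{Jun} K.-S. Jun, R. Willett, S. Wright and R. Nowak. Bilinear bandits with low-rank structure. \emph{ICML}, 2019.
\bibitem{LHO} H. Lee, T. Hwang and M. Oh. Lasso bandit with compatibility condition on optimal arm. \emph{ICLR}, 2025.
\bibitem{LYN} K. Li, Y. Yang and N. Narisetty. Regret lower bound and optimal algorithm for high-dimensional contextual linear bandit. arXiv:2109.11612, 2021.
\bibitem{LBH} W. Li, A. Barik and J. Honorio. A simple unified framework for high dimensional bandit problems. \emph{ICML}, 2022.
\bibitem{LS} J. Liu and Y. Song. Minimax rate-optimal algorithms for high-dimensional stochastic linear bandits. arXiv:2505.17400, 2025.
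\bibitem{Lu} Y. Lu, A. Meisami and A. Tewari. Low-rank generalized linear bandit problems. \emph{AISTATS}, 2021.
\bibitem{Tropp} J. Tropp. An introduction to matrix concentration inequalities. \emph{Foundations and Trends in Machine Learning}, 2015.
\bibitem{Ver} R. Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{ZC} C. Zhang and K. Chaudhuri. Beyond disagreement-based agnostic active learning. \emph{NeurIPS}, 2014.
\end{thebibliography}

\appendix

\section{Proofs of the Upper Bounds}

Whenever a batch is completed, the current accuracy satisfies $\gamma\ge1/T$, because the batch has length at least $1/\gamma$. The algorithms rely on $\mathcal O(\log^3T)$ high-probability events, whose failure contributes $\mathcal O(1)$ to the regret. We work on their intersection. We will use the implication
\begin{equation}\label{conv}
R\le a\gamma^{-u}\ \text{ and }\ R\le T\gamma^2\quad\Longrightarrow\quad R\le(a^2T^u)^{1/(2+u)}\qquad(u\ge0).
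\end{equation}

\subsection{Proof of Theorem \ref{th3}}
Choose $\gamma\in(0,1)$ and $R$ such that
\[
R=T\gamma^2=\min\bigl\{\gamma^{-3},\ \sqrt d\,\gamma^{-2},\ \max\{rd/\gamma,\sqrt r\,\gamma^{-5/2}\}\bigr\}.
\]
This pair is admissible for the trivial cover, for which $\beta=\gamma^{-2}$. The batch lengths grow geometrically and the last is at least $R/\gamma^2=T$, so the horizon is reached within $\mathcal O(\log T)$ batches. Proposition~\ref{p:elim} and \eqref{conv} give the bound. \qed

\subsection{The Upper Bound in Theorem \ref{th2}}
We show by induction that each epoch ends with $\rg(\pi)\lesssim\Lambda^2\gamma^2$. Proposition~\ref{p:elim} gives this for the initial call. Proposition~\ref{p:loc} then applies in the next epoch.

Suppose first that $\gamma>1/D$. Then $R$ is one of the first four terms in \eqref{Rg}, and $R\gamma\ge1$. We check admissibility.
\begin{itemize}
\item For the first two terms, the trivial cover satisfies (a) or (b) of \eqref{adm}.
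\item If $R=rd/\gamma$, then $\beta=\min\{\gamma^{-2},d^2\gamma\}\le d^{4/3}$, so (c) holds. Also $H\le\Lambda^4d^2\gamma^2\le\Lambda^4R^2\gamma^4$.
\item If $R=\sqrt{D/\gamma}$, then $\beta\le D/R=R\gamma$, so (a) holds. If $H>0$, then $\Lambda^4d^2\gamma^2\ge\log2$. Hence $d\gamma\ge\Lambda^{-3}$ and $H\le\Lambda^7d^3\gamma^3\le\Lambda^7R^2\gamma^4$.
\end{itemize}
Thus Proposition~\ref{p:elim} applies, with a constant that does not depend on the epoch.

Suppose next that $\gamma\le1/D$. Then $R=D$ and $B=\gamma$. Since $\gamma\le\min\{d^{-3},\Lambda^{-4}\}$, we have $H\le\Lambda^4\gamma^{4/3}<\log2$. Each cover is therefore a single point within $\gamma$ of $\Theta_k$. The greedy rule loses at most $2\gamma$, and only when two arms are within $2\gamma$ of each other. Its one-round regret is $\mathcal O(\gamma^2)$ by Assumption~\ref{a2}. This completes the induction.

Each epoch costs $\mathcal O(\Lambda^{12}R(\gamma))$. The initial call and the first epoch cost $\tO(1)$. A later epoch starts only if $R(2\gamma)\le T(2\gamma)^2$. By \eqref{conv}, $R(2\gamma)$ is then at most the minimum in the theorem, and $R(\gamma)\le8R(2\gamma)$. There are $\mathcal O(\log T)$ epochs, which proves the regret bound.

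The initial call uses $\mathcal O(\log T)$ batches. There are $\mathcal O(\log d)$ epochs with $\gamma>1/D$, each with $\mathcal O(\log d)$ batches, and every other epoch has one batch. \qed

\subsection{The Upper Bound in Theorem \ref{th1}}
If $\Psi\le d^2$, use Algorithm 2. Otherwise use the following least squares method, in the spirit of \cite{GZ}. Batch $i\ge0$ has length $\tau_i=2^i\Lambda^2d^2$. Batch $0$ plays uniformly and retains all arms. Each later batch is greedy for the least squares estimates of the retained arms, computed from the preceding batch. It retains the arms that it plays at least $p_*\tau_i/2$ times.

Suppose that $\E[X\otimes X\,\mathbf 1\{\pi(X)=k\}]\succeq cd^{-2}I$ for every arm retained in batch $i$, where $c=p_*\phi^2/(2K)$. Nonsingularity gives this for $i=0$. By Lemma~\ref{l:tech}(c), the Gram operators are w.h.p.\ at least $c\tau_id^{-2}I/2$. The prediction error at each fixed $x$ is then $\mathcal O(d^2/\tau_i)$-subgaussian given the design. By Markov's inequality, w.h.p.\ all errors are at most $\epsilon_i=\sqrt{\Lambda d^2/\tau_i}<h/2$ outside a set of covariates of mass $(dT)^{-3}$.

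The next rule therefore has one-round regret $\mathcal O(\epsilon_i^2)$. Outside that set, it plays $k$ on $\cU_k$ and plays only arms of $\cK_o$. So w.h.p.\ it retains exactly $\cK_o$, and the supposition holds in batch $i+1$. The total regret is $\mathcal O(\Lambda^2d^2)$. \qed

\section{Proofs of the Propositions}

\subsection{Learning a Subspace}

\begin{lemma}\label{l:sub}
Let $\Sigma\succeq0$ be a known operator on $\R^{d\times d}$ with trace at most $1$, and let $w=\Sigma^{1/2}\Theta$. Let $\cC$ be a known finite set such that, for some $c\in\cC$, the matrix $\Theta-c$ has rank at most $2r$ and norm at most $B\le1$. Let $\gamma\ge1/T$, $\beta=B^2/\gamma^2$ and $H=\log|\cC|$. We observe
\[
y_i=w+b_i+Z_i,\qquad i=1,2,
\]
where the $b_i$ are deterministic with $\|b_i\|\le b$, and the $Z_i$ are independent and $(3/n)$-subgaussian. Let $m\ge1$ be an integer, and define $\mathcal E$ in any one of the following cases:
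\begin{itemize}
\item[(i)] $m\ge\beta$, and $\mathcal E=0$;
\item[(ii)] $\|\Theta\|_N\le1$, and $\mathcal E=d/(m\gamma^2)$;
\item[(iii)] $rd\le m\le\beta$, and $\mathcal E=r\beta/\sqrt m$.
\end{itemize}
Then one can construct a subspace $\cL$ of dimension at most $\Lambda m$ such that w.h.p.
\[
\dist(w,\cL)^2\lesssim\gamma^2+b^2+\Lambda^2(1+H+\mathcal E)/n .
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: a selection rule.} In each case we will fix a subspace $\cL_0$, a finite set $\cG$ of vectors and a finite set $\cW$ of positive semidefinite operators. Let $\Pi$ be the projection onto $\cL_0^\perp$ and let $e=\Pi w$. Replace $y_i,b_i,Z_i$ by their images under $\Pi$, which preserves the bounds on $b_i$ and $Z_i$. For $g\in\cG$ and $\Omega\in\cW$, put $W=(I+\Omega)^{-1}$ and
\[
Q(g,\Omega)=\la e-g,W(e-g)\ra,\qquad \hat Q(g,\Omega)=\la y_1-g,W(y_2-g)\ra .
\]
Let $(\hat g,\hat\Omega)$ minimize $\hat Q$, and set $\cL=\cL_0+\mathrm{span}(\hat g)+\mathrm{range}(\hat\Omega)$. Since $W$ dominates the projection onto $\mathrm{range}(\Omega)^\perp$, we have $\dist(w,\cL)^2\le Q(\hat g,\hat\Omega)$.

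Let $x=\Lambda+\log|\cG|+\log|\cW|$. Expand $\hat Q$, use $\|W(e-g)\|^2\le Q$, and apply a union bound to the terms that are linear in $Z_1$ or $Z_2$. W.h.p., for all pairs $(g,\Omega)$,
\[
\bigl|\hat Q-Q-\la Z_1,WZ_2\ra\bigr|\lesssim(\sqrt Q+b)\bigl(b+\sqrt{x/n}\bigr).
\]
The quantity $\la Z_1,Z_2\ra$ does not depend on the pair. Therefore
\begin{equation}\label{sel}
\dist(w,\cL)^2\lesssim\min_{g,\Omega}Q(g,\Omega)+b^2+\frac xn+\max_{\Omega\in\cW}\bigl|\la Z_1,(W-I)Z_2\ra\bigr| .
\end{equation}

\textbf{Step 2: a covering bound.} Let $\Sigma'\succeq0$ have trace at most $1$, and let $\Xi$ be a centered Gaussian matrix with covariance $\Sigma'$. The $d\times d$ matrices $S=\E\,\Xi\Xi^\top$ and $S'=\E\,\Xi^\top\Xi$ have trace at most $1$, so their $i$th eigenvalues are at most $1/i$. Let $P$ and $P'$ project away from the top $s$ eigenvectors of $S$ and $S'$, respectively. By Lemma~\ref{l:tech}(b), the set
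\[
\{\Sigma'^{1/2}(PEP'):\|E\|_N\le a\}
\]
has Gaussian width $a\,\E\|P\Xi P'\|_\op\lesssim a\sqrt{\Lambda/(s+1)}$. Hence it has a $\gamma$-net of log-cardinality
\begin{equation}\label{net}
\mathcal O\Bigl(\frac{a^2\Lambda}{(s+1)\gamma^2}\Bigr).
\end{equation}

\textbf{Step 3: cases (i) and (ii).} Take $\cW=\{0\}$, so that the last term of \eqref{sel} vanishes.

In case (i), let $\cL_0$ be spanned by the top $m$ eigenvectors of $\Sigma$, or by all of them if $m\ge d^2$. Let $\Sigma'=\Pi\Sigma$ and $\cG=\Sigma'^{1/2}\cC$. Then $\|\Sigma'\|_\op\le1/m$, so $\min Q\le B^2/m\le\gamma^2$.

In case (ii), apply Step 2 with $\Sigma'=\Sigma$, $s=\lfloor m/d\rfloor$ and $a=1$. Let $\cL_0=\Sigma^{1/2}\{E:PEP'=0\}$, which has dimension at most $2m$. Then $e=\Pi\Sigma^{1/2}(P\Theta P')$. Let $\cG$ be the image of the net under $\Pi$. We get $\min Q\le\gamma^2$ and $\log|\cG|\lesssim\Lambda d/(m\gamma^2)$. In both cases \eqref{sel} gives the claim.

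\textbf{Step 4: the candidates in case (iii).} Take $\cL_0$ and $\Sigma'$ as in case (i). Choose an integer $J\ge1$ with $\sqrt\beta\le2^J\le2\sqrt\beta$. Apply Step 2 with $s=2^J-1$ and $a=\sqrt{2r}B$. Let $\cG$ consist of all sums of a point of $\Sigma'^{1/2}\cC$ and a point of the net. By \eqref{net}, $\log|\cG|\lesssim H+\Lambda r\sqrt\beta$.

For $0\le j<J$, let $P_j$ and $P_j'$ project onto the eigenvectors of $S$ and $S'$ with indices in $[2^j,2^{j+1})$. Let $U_j$ range over a $(\gamma/B)$-net, in operator norm, of
\[
\{U\in\R^{d\times2r}:U=P_jU,\ \|U\|_\op\le1\}.
\]
Let $U_j'$ range over such a net for $P_j'$. These nets have log-cardinality $\mathcal O(\Lambda r2^j)$. For each choice of $(U_j,U_j')_{j<J}$, define a linear map on tuples of matrices $V_j\in\R^{2r\times d}$, $V_j'\in\R^{d\times 2r}$ by
\[
\mathcal T\bigl((V_j,V_j')_{j<J}\bigr)=\sqrt\beta\;\Sigma'^{1/2}\sum_{j<J}\bigl(U_jV_j+V_j'U_j'^\top\bigr).
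\]
Let $\cW$ consist of the operators $\Omega=\mathcal T\mathcal T^*$. Then $\log|\cW|\lesssim\Lambda r\sqrt\beta$, and $\dim\cL\le m+1+4Jrd\le\Lambda m$.

The matrix $E=\Theta-c$ has the orthogonal decomposition
\[
E=\sum_{j<J}P_jE+\sum_{j<J}PEP_j'+PEP' ,
\]
and every term has rank at most $2r$. Write $P_jE=\bar U_jV_j$ and $PEP_j'=V_j'\bar U_j'^\top$, where $\bar U_j=P_j\bar U_j$ and $\bar U_j'=P_j'\bar U_j'$ are partial isometries, $V_j=\bar U_j^\top E$ and $V_j'=PE\bar U_j'$. The tuple $V=(V_j,V_j')_j$ has norm at most $B$. Rounding the partial isometries to the nets changes the two sums by at most $\gamma$ in total, since the errors lie in orthogonal blocks. Also $\|E\|_N\le a$, so $\Sigma'^{1/2}(PEP')$ is within $\gamma$ of the net from Step 2. The ridge identity
\[
Q(g,\Omega)=\min_v\bigl\{\|e-g-\mathcal Tv\|^2+\|v\|^2\bigr\},
\]
evaluated at $v=V/\sqrt\beta$, now gives $\min Q\le5\gamma^2$.

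\textbf{Step 5: chaining over the blocks.} Write $\Omega=\sum_j\Omega_j$, where $\Omega_j$ is the contribution of $(U_j,U_j')$. We have
\[
\|\Omega_j\|_\op\le\frac{2\beta}m,\qquad
\mathrm{tr}\,\Omega_j=\beta\,\mathrm{tr}\bigl(U_j^\top SU_j+U_j'^\top S'U_j'\bigr)\le4\beta r2^{-j}.
\]
Let $W_j=(I+\Omega_0+\dots+\Omega_j)^{-1}$ and $W_{-1}=I$. The increment $W_j-W_{j-1}=-W_j\Omega_jW_{j-1}$ has operator norm at most $1$. Its Hilbert--Schmidt norm is at most $\|\Omega_j\|_\HS\lesssim\beta\sqrt{r2^{-j}/m}$. It depends only on the choices with index at most $j$, so it takes $\exp(\mathcal O(\Lambda r2^j))$ values. By Lemma~\ref{l:tech}(a), w.h.p.\ all increments satisfy
\[
\bigl|\la Z_1,(W_j-W_{j-1})Z_2\ra\bigr|\lesssim\frac{r\beta\sqrt{\Lambda/m}+\Lambda r2^j}{n}.
\]
Summing over $j<J$ bounds the last term of \eqref{sel} by $\mathcal O(\Lambda^2(r\beta/\sqrt m+r\sqrt\beta)/n)$. Finally, $m\le\beta$ gives $r\sqrt\beta\le r\beta/\sqrt m$.
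\end{proof}

\subsection{Proof of Proposition \ref{p:reg}}

The definitions give
\begin{equation}\label{nm}
m\ge R\gamma,\qquad n\ge\Lambda^9\max\{m,\ R,\ R^2/m\}.
\end{equation}
If $m\ge\gamma^{-2}$ or \eqref{adm}(b) holds, replace the cover by the trivial one. Subtract a fixed $c_0\in\cC$ from $\Theta$ and $\cC$, and adjust the responses accordingly. After this translation $\|\Theta\|\le2$, and $\|\Theta\|\le B$ if $H=0$.

\medskip\noindent\textbf{Reduction to Lemma \ref{l:sub}.}
Split the sample into four groups of size $n$, with empirical second moment operators $\Sigma_0,\dots,\Sigma_3$. Let $\Sigma_\nu=\E_\nu X\otimes X$, $\lambda=\Lambda/n$ and $A=\Sigma_0+\lambda I$. Apply Lemma~\ref{l:tech}(c) to $(\Sigma_\nu+\lambda I)^{-1/2}X$. W.h.p.,
\[
\Sigma_\nu\preceq2A,\qquad A\preceq3(\Sigma_i+\lambda I)\quad(i=1,2,3).
\]
Condition on covariates for which this holds. Let $\hat\Theta_i$ be the ridge estimator with parameter $\lambda$ from group $i$. Then $y_i:=A^{1/2}\hat\Theta_i=A^{1/2}\Theta+b_i'+Z_i$, where
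\[
b_i'=-\lambda A^{1/2}(\Sigma_i+\lambda I)^{-1}\Theta,\qquad Z_i=A^{1/2}(\Sigma_i+\lambda I)^{-1}\frac1n\sum_{t\in\text{group }i}\varepsilon_tX_t .
\]
Here $\|b_i'\|^2\le3\lambda\|\Theta\|^2$, and the $Z_i$ are independent and $(3/n)$-subgaussian. Moreover, $A^{1/2}\Theta$ is within $\sqrt\lambda\|\Theta\|$ of $w=\Sigma_0^{1/2}\Theta$. So Lemma~\ref{l:sub} applies to $y_1,y_2$ with $b=3\sqrt\lambda\|\Theta\|$.

\medskip\noindent\textbf{The subspace.}
We construct $\cL$ with $\dim\cL\le\Lambda m$ and $\dist(A^{1/2}\Theta,\cL)\lesssim\gamma$.

If $H=0$ and $m\ge\beta$, take the span of the top $m$ eigenvectors of $\Sigma_0$. Then $\dist(w,\cL)^2\le B^2/m\le\gamma^2$ and $b^2\lesssim\Lambda B^2/n\le\gamma^2$. This case includes $m\ge\gamma^{-2}$.

Otherwise $m<\gamma^{-2}$, and we claim that $\Lambda^2(1+H)/n\lesssim\gamma^2$, which also gives $b\lesssim\gamma$. If $H>0$, then $H\ge\log 2$ and $n\ge\Lambda^9R^2\gamma^2\ge\Lambda^2H/\gamma^2$. If $H=0$, then $R\gamma\le m<\beta$, so (b) or (c) holds. In either case \eqref{nm} gives $n\ge\Lambda^9\gamma^{-2}$. This proves the claim.

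Now use case (i) of Lemma~\ref{l:sub} if $m\ge\beta$. If $m<\beta$, use case (ii) under (b), and case (iii) otherwise, in which case (c) holds and $m\ge R\gamma\ge rd$. By \eqref{nm} we have, respectively,
\[
\frac{\mathcal E}n\le\frac{d}{\Lambda^9R^2\gamma^2}\le\frac{\gamma^2}{\Lambda^9},\qquad
\frac{\mathcal E}n\le\frac{r\beta^{3/2}}{\Lambda^9R^2}\le\frac{\gamma^2}{\Lambda^9}.
\]
The lemma therefore gives the required subspace.

\medskip\noindent\textbf{The predictor.}
Let $\Pi_\cL$ be the projection onto $\cL$, and put
\[
z(x)=\Pi_\cL A^{-1/2}x,\qquad \hat f(x)=\la z(x),y_3\ra,\qquad G=\{x:\|z(x)\|^2\le\Lambda^2m\}.
\]
Since $\E_\nu\|z\|^2\le2\dim\cL$, we have $\nu(G^c)\le2/\Lambda$. Write $\hat f-f=e_1-e_2$, where
\[
e_1(x)=\la z(x),b_3'+Z_3\ra,\qquad e_2(x)=\la A^{-1/2}x,(I-\Pi_\cL)A^{1/2}\Theta\ra .
\]
From $\Sigma_\nu\preceq2A$ we get $\E_\nu e_2^2\lesssim\gamma^2$.

The vector $Z_3$ is independent of $\cL$. For $x\in G$, the error $e_1(x)$ is thus a constant of size at most $\Delta/4$ plus a $(3\Delta^2/\Lambda^7)$-subgaussian variable. Hence $\E_{Z_3}[e_1(x)^2\mathbf 1\{|e_1(x)|>\Delta/2\}]\le e^{-\Lambda}$. By Markov's inequality, w.h.p.\ the integral of $e_1^2\mathbf 1\{|e_1|>\Delta/2\}$ over $G$ is at most $T^{-2}\le\gamma^2$. The proposition follows from
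\[
(e_1-e_2)^2\,\mathbf 1\{|e_1-e_2|>\Delta\}\le4e_1^2\,\mathbf 1\{|e_1|>\Delta/2\}+4e_2^2,
\]
after adding $\la\cdot,c_0\ra$ back to $\hat f$. \qed

\subsection{Proof of Proposition \ref{p:elim}}

Given the earlier batches, the samples used for $S_{\ell,k}$ are i.i.d.\ from a law $\nu$ with $\P(\,\cdot\mid S_{\ell,k})\le K\nu$. By Chernoff's inequality, w.h.p.\ there are enough samples whenever $\P(S_{\ell,k})\ge8Kn_\ell/t_j$. Fix a run on which these events and the conclusions of Proposition~\ref{p:reg} hold. All probabilities below refer to a fresh covariate $X$.

\medskip\noindent\textbf{Progress.}
Let $p_{\ell,j}$ be the mass of the open covariates of level $\ell$ during batch $j$, and let $\Phi_j=\sum_\ell\Delta_\ell p_{\ell,j}$. The mass at level $\ell$ that is not promoted is at most
\[
2K^2p_{\ell,j}/\Lambda+8K^2n_\ell/t_j.
\]
A promotion at least halves the contribution of a covariate to $\Phi_j$. Since $\sum_{\ell<\ell_*}\Delta_\ell n_\ell\le\Lambda^{10}R$, we get $\Phi_{j+1}\le\frac35\Phi_j+4K^2(2/3)^j$. Thus $\Phi_j\lesssim(2/3)^j$.

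\medskip\noindent\textbf{Wrong eliminations.}
When $x$ is promoted from level $\ell$, consider the largest prediction error among its active arms. Let $F_\ell(x)$ be this error if it exceeds $\Delta_\ell$. Set $F_\ell(x)=0$ otherwise, or if the promotion never occurs. Let $P_\ell$ be the probability that $X$ is at some time at level $\ell$ with at least two active arms. Summing Proposition~\ref{p:reg} over arms and batches gives
\[
\E F_\ell^2\lesssim\Lambda\gamma^2P_\ell .
\]
For $\ell<\ell_*$ we have $\Delta_\ell>\Lambda\gamma$, so $\P(F_\ell>0)\le P_\ell/4$.

In a promotion with $F_\ell(x)=0$, the best active arm survives, and all survivors are within $4\Delta_\ell$ of it. The margin condition gives $P_{\ell+1}\le4K^2C_m\Delta_\ell+P_\ell/4$. By induction $P_\ell\lesssim\Delta_\ell$. Consequently
\[
\E F_\ell\le\E F_\ell^2/\Delta_\ell\lesssim\Lambda\gamma^2 .
\]

\medskip\noindent\textbf{Regret.}
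If $F_\ell(x)>0$, every survivor is within $4F_\ell(x)$ of the best previously active arm. At any time, the regret of any active arm at $x$ is therefore at most
\[
4\sum_{\ell<\ell_*}F_\ell(x)+8\Delta_{\ell(x)}\mathbf 1\{|\cA(x)|\ge2\}.
\]
Taking expectations,
\[
\rg(\pi^j)\lesssim\Lambda^2\gamma^2+\Phi_j+\Delta_{\ell_*}P_{\ell_*}\lesssim\Lambda^2\gamma^2+(2/3)^j .
\]
The same bound holds for the output, with $j$ one more than the index of the last batch. Both claims follow from the choice of $t_j$. \qed

\subsection{Proof of Proposition \ref{p:loc}}

Let $\delta$ be the probability that $\pi$ plays an arm with regret above $h$. Then $\delta\le\rg(\pi)/h\le\Lambda^3\gamma^2\le p_*/4$. Each arm of $\cK_o$ is played with probability at least $3p_*/4$, and each other arm with probability at most $p_*/4$. Hence $\cK=\cK_o$ w.h.p.

It remains to treat nontrivial covers, for which $\gamma\le B<1$ and $\tau\ge\Lambda^2rd^3/B^2$. Fix $k\in\cK_o$ and write $\|E\|_\pi^2=\E[\la X,E\ra^2\mathbf 1\{\pi(X)=k\}]$. For $\Theta'\in\mathcal N$, let $g_t=\la X_t,\Theta'-\Theta_k\ra\mathbf 1\{\pi_t=k\}$. The residual sum of squares at $\Theta'$ exceeds that at $\Theta_k$ by $\mathcal S(\Theta')=\sum_t(g_t^2-2\varepsilon_tg_t)$. As $|g_t|\le2$,
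\[
\E e^{-\mathcal S(\Theta')/4}\le\bigl(\E e^{-g_1^2/8}\bigr)^\tau\le\exp\bigl(-\tau\|\Theta'-\Theta_k\|_\pi^2/16\bigr).
\]
So w.h.p.\ $\mathcal S(\Theta')\ge\tau\|\Theta'-\Theta_k\|_\pi^2/4-\Lambda rd/2$ on all of $\mathcal N$. Also, w.h.p.\ the net point closest to $\Theta_k$ has $\mathcal S\le1$. That point then lies in $\mathcal V_k$, so $(\cC_k,B)$ is a cover. Moreover, every $\Theta'\in\mathcal V_k$ has $\|\Theta'-\Theta_k\|_\pi^2\le8\Lambda rd/\tau$.

Put $\mu=p_*\phi^2/d^2$, and let $E$ be the difference of two distinct points of $\cC_k$. It has rank at most $2r$, norm at least $B/2$, and
\[
\|E\|_\pi^2\le32B^2/(\Lambda d^2)\le\mu\|E\|^2/4 .
\]
The operator $M=\E[X\otimes X\,\mathbf 1\{X\in\cU_k,\pi(X)\ne k\}]$ has trace at most $\delta$. Let $\Pi$ project onto its eigenvectors with eigenvalue above $\mu/4$, so that $\mathrm{rank}\,\Pi\le4\delta/\mu$. By \eqref{RE},
\[
\mu\|E\|^2\le\|E\|_\pi^2+\la E,ME\ra\le\frac\mu2\|E\|^2+\|\Pi E\|^2 .
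\]
Thus $\Pi$ maps the points of $\cC_k$ to points of a unit ball at mutual distance at least $B\sqrt{\mu/8}$. Comparing volumes gives $H\lesssim(\delta/\mu)\log(dT)$, and hence $H\le\Lambda^4d^2\gamma^2$. \qed

\section{Proofs of the Lower Bounds}

Let $\psi$ be the minimum in the lower bound of Theorem~\ref{th1} or Theorem~\ref{th2}. For a small absolute constant $c_1$, put
\[
\gamma=\sqrt{\psi/T},\quad \eta=c_1\gamma,\quad q=\max\{4,\lceil T\gamma^3/9\rceil\},\quad p=\Bigl\lfloor\frac{d-1}2\Bigr\rfloor,\quad\rho=\Bigl\lceil\frac r3\Bigr\rceil,\quad s=\sqrt{p/\rho}.
\]
Hidden constants in this section do not depend on $c_1$. From $\psi\le\Psi$ we get
\begin{equation}\label{par}
T\gamma^5\le1,\qquad T^2\gamma^8\le d,\qquad T\gamma^3\le rd .
\end{equation}
Since $p\ge d/3$, it follows that $q\le\rho p$. Also $\rho\le p$.

\subsection{The Instances}

Let $e_0$ be the first diagonal matrix unit. In the remaining rows and columns, choose two disjoint $p\times p$ diagonal blocks, called the signal block and the mask block. Let $e_1,\dots,e_q$ be the first $q$ matrix units of the signal block, taken row by row.

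Let $A_1,\dots,A_q$ be matrices in the mask block with $\|A_i\|\le1$, to be chosen below. Let $\mathcal V$ consist of the matrices $e_i+sA_i$ for $1\le i\le q$, together with all matrix units other than $e_0,\dots,e_q$. As $qs^2\le p^2$, the number $\kappa=(4\sum_{V\in\mathcal V}\|V\|^2)^{-1}$ is of order $d^{-2}$.

With probability $\eta$, the covariate is uniform on $\{e_1,\dots,e_q\}$. Otherwise
\[
X=\tfrac12\bigl(\zeta e_0+\zeta'V/\|V\|\bigr),
\]
where $\zeta,\zeta'$ are uniform signs, $V\in\mathcal V$ has probability $4\kappa\|V\|^2$, and all three are independent. The parameters are
\[
\Theta_1=\sum_{i=1}^q\theta_ie_i+F,\qquad\Theta_2=e_0 .
\]
The vector $\theta$ is uniform on a set containing at least half of $\{\pm\eta\}^q$, and $F$ is a random matrix in the mask block.

We will ensure that $\|\Theta_1\|_N\le1/4$. The gap between the arms is then $\eta$ on the first type of covariate and at least $3/8$ on the second, where $\zeta$ determines the best arm. So Assumptions \ref{a2} and \ref{a3} hold with the stated constants. For both arms,
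\begin{equation}\label{cov}
\E[\la X,E\ra^2\mid X\in\cU_k]=\tfrac14\la e_0,E\ra^2+\kappa\sum_{V\in\mathcal V}\la V,E\ra^2 .
\end{equation}

\subsection{Reduction to an Information Bound}

Reveal a reward of arm $1$ in every round. Rewards of arm $2$ can be simulated, so this only helps the agent. Let $I$ be the mutual information between $\theta$ and these $T$ observations. It suffices to prove
\begin{equation}\label{info}
I\lesssim c_1^2q .
\end{equation}
Indeed, for small $c_1$ the conditional entropy of $\theta$ is then at least $(q-1)\log2-I\ge(q/2)\log2$. Apply Fano's inequality to each coordinate and use concavity of the binary entropy. Any estimator of the signs must then have average error probability at least $1/10$. At each time, the agent's actions on $e_1,\dots,e_q$ form such an estimator. The Bayes regret is therefore at least $T\eta^2/10=c_1^2\psi/10$.

We bound $I$ by the Kullback--Leibler divergence from the law of the data given $\theta$ to their law under $\Theta_1=0$. Let $I_{\rm mask}(\theta)$ be this divergence for the covariates together with the rewards of the rounds in which $V$ is a matrix unit of the mask block. The chain rule and convexity give
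\begin{equation}\label{chain}
I\le\max_\theta\Bigl\{I_{\rm mask}(\theta)+\frac{T\eta^3}2+\frac{T\kappa}2\sum_{i=1}^q\E\bigl[(\theta_i+s\la A_i,F\ra)^2\mid\theta\bigr]\Bigr\}.
\end{equation}
By the choice of $q$, we have $T\eta^3\le9c_1^3q$.

\subsection{The Case $\psi\le d^2$}

Take $A_i=0$ and $F=0$, and let $\theta$ be uniform on the whole cube. By \eqref{cov} the instances are nonsingular. The rank of $\Theta_1$ is at most $\lceil q/p\rceil\le r$, and by \eqref{par},
\[
\|\Theta_1\|_N^2\le\lceil q/p\rceil q\eta^2\lesssim c_1^2\bigl(1+T\gamma^5+T^2\gamma^8/d\bigr)\lesssim c_1^2 .
\]
In \eqref{chain} the first term is zero, and the last is $\mathcal O(Tq\eta^2/d^2)=\mathcal O(c_1^2q)$. This proves \eqref{info}. It gives the lower bound of Theorem~\ref{th1}, and that of Theorem~\ref{th2} when $\psi\le d^2$. \qed

\subsection{The Case $\psi>d^2$}

We are now in the setting of Theorem~\ref{th2}, so $2\rho\le r\le d^{1/4}$ and $\rho\le p/4$. The definition of $\psi$ and \eqref{par} give
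\[
T^2\gamma^5\le rd^3,\qquad T\gamma^2\le d^3/r,\qquad\gamma=T\gamma^3/\psi\le r/d .
\]
Put $\omega=T\|\theta\|^2/(\rho d^3)$, where $\|\theta\|^2=q\eta^2$. It follows that
\begin{equation}\label{om}
\omega\lesssim c_1^2,\qquad\omega\rho^2\le c_1^2q,\qquad d\eta^2\le1,\qquad\rho\|\theta\|^2\le c_1^2r^4/d\le c_1^2 .
\end{equation}

\medskip\noindent\textbf{The design.}
Draw the entries of the $A_i$ independently and uniformly from $\{\pm1/p\}$, so that $\|A_i\|=1$. Write $A(a)=\sum_ia_iA_i$. The $p\times p$ matrices of unit norm and rank at most $2r$ have Gaussian width $\mathcal O(\sqrt{rp})$. By Lemma~\ref{l:tech}(d), the supremum of $\la A(a),E\ra$ over such $E$ and unit vectors $a$ has mean $\mathcal O((\sqrt q+\sqrt{rp})/p)=\mathcal O(1/s)$.

For each fixed $\theta$ we also have $\E\|A(\theta)\|_\op\lesssim\|\theta\|/\sqrt p$ and $\E(\la A_i,A(\theta)\ra-\theta_i)^2\le\|\theta\|^2/p^2$. By Markov's inequality, we can fix the $A_i$ so that
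\begin{equation}\label{P1}
s^2\sum_i\la A_i,E\ra^2\lesssim\|E\|^2\quad\text{for all $E$ in the mask block of rank at most }2r,
\end{equation}
and so that at least half of the vectors $\theta\in\{\pm\eta\}^q$ satisfy
\begin{equation}\label{P2}
\|A(\theta)\|_\op\lesssim\frac{\|\theta\|}{\sqrt p},\qquad\sum_i\bigl(\la A_i,A(\theta)\ra-\theta_i\bigr)^2\lesssim\frac{q\|\theta\|^2}{p^2}.
\end{equation}
Let $\theta$ be uniform on these vectors.

Let $E$ have rank at most $2r$, and let $E_{\rm mask}$ be its mask block. By \eqref{P1},
\[
\sum_{i=1}^q\la e_i,E\ra^2\lesssim\sum_{i=1}^q\la e_i+sA_i,E\ra^2+\|E_{\rm mask}\|^2 .
\]
Together with \eqref{cov}, this verifies Assumption~\ref{a4}.

\medskip\noindent\textbf{The mask.}
Let $U$ be a uniformly random $p\times\rho$ matrix with orthonormal columns, independent of $\theta$. Set
\[
F=-s\,UU^\top A(\theta).
\]
By \eqref{P2}, $\|F\|_\op\lesssim\|\theta\|/\sqrt\rho$ and $\|F\|\lesssim\|\theta\|$. Thus $\Theta_1$ has rank at most $2\rho\le r$, and $\|\Theta_1\|_N\lesssim\sqrt\rho\|\theta\|\le c_1$ by \eqref{om}.

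We need two facts about $U$. First, $UU^\top$ has mean $s^{-2}I$, and its covariance is invariant under orthogonal conjugation. The covariance is therefore a multiple of the identity on the traceless symmetric matrices, and its trace is at most $\rho$. Hence
\begin{equation}\label{var}
\mathrm{Var}\la M,UU^\top\ra\le2\rho\|M\|^2/p^2\quad\text{for every }M.
\end{equation}
Second, $U$ is $(4/p)$-subgaussian. To see this, realize $U$ as the polar factor of a standard Gaussian $p\times\rho$ matrix $\Gamma$. Then $\E[\Gamma\mid U]=\alpha U$, where $\alpha\ge\E\sigma_{\min}(\Gamma)\ge\sqrt p-\sqrt\rho\ge\sqrt p/2$. Jensen's inequality gives the claim.

\medskip\noindent\textbf{The mask cancels the signal.}
Given $\theta$, the variable $s\la A_i,F\ra$ has mean $-\la A_i,A(\theta)\ra$. By \eqref{var} and \eqref{P2}, its variance is at most
\[
2s^4\rho\|A(\theta)\|_\op^2/p^2\lesssim\|\theta\|^2/(\rho p).
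\]
Using \eqref{P2} again, the last term of \eqref{chain} is $\mathcal O(T\kappa q\|\theta\|^2/(\rho p))=\mathcal O(\omega q)$.

\medskip\noindent\textbf{The mask reveals little.}
Let $U'$ be an independent copy of $U$, and let $F'$ be the corresponding mask for the same $\theta$. The divergence $I_{\rm mask}(\theta)$ is at most the logarithm of the second moment of the likelihood ratio. Gaussian likelihood ratios with means $u$ and $u'$ have inner product $e^{uu'}$, and $e^x\le1+x+x^2$ for $|x|\le1$. Therefore
\[
I_{\rm mask}(\theta)\le\log\E\exp\Bigl(T\kappa|\la F,F'\ra|+T\kappa\sum_{a,b}F_{ab}^2F_{ab}'^2\Bigr).
\]
By \eqref{om}, the second term in the exponent is at most
\[
T\kappa\|F\|^2\|F'\|_\op^2\lesssim\omega d\|\theta\|^2\le\omega q .
\]
For the first term, let $M=A(\theta)A(\theta)^\top p/\|\theta\|^2$, so that $\|M\|_\op\lesssim1$. Then
\[
T\kappa|\la F,F'\ra|=\frac{T\kappa\|\theta\|^2}{\rho}\,\bigl|\la U'^\top U,U'^\top MU\ra\bigr|\lesssim\omega p\bigl(\|U'^\top U\|^2+\|U'^\top MU\|^2\bigr).
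\]
Given $U'$, the pair $(U'^\top U,U'^\top MU)$ is an $\mathcal O(1/p)$-subgaussian vector of dimension $2\rho^2$. For small $c_1$, Lemma~\ref{l:tech}(a) gives $I_{\rm mask}(\theta)\lesssim\omega\rho^2+\omega q$. By \eqref{om}, all terms in \eqref{chain} are $\mathcal O(c_1^2q)$. This proves \eqref{info} and completes the proof of Theorem~\ref{th2}. \qed

\section{Technical Lemmas}

We collect the standard results used above. The Gaussian width of a set $S$ is $\mathrm w(S)=\E\sup_{a\in S}\la a,\Gamma\ra$, where $\Gamma$ is standard Gaussian. The constants $c$ and $C$ are absolute.

\begin{lemma}\label{l:tech}
\begin{itemize}
\item[(a)] \emph{(\cite[Chapter 6]{Ver}.)} Let $Z_1,Z_2\in\R^N$ be independent and $v$-subgaussian. For fixed $M$ and $x>0$, with probability at least $1-2e^{-x}$,
\[
|\la Z_1,MZ_2\ra|\le Cv\bigl(\|M\|_\HS\sqrt x+\|M\|_\op x\bigr).
\]
Also, $\E e^{t\|Z_1\|^2}\le(1-2tv)^{-N/2}$ for $0\le t<1/(2v)$.
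\item[(b)] \emph{(\cite[Chapter 7]{Ver}, \cite[Chapter 4]{Tropp}.)} A bounded set $S$ has a $\gamma$-net of log-cardinality at most $C\,\mathrm w(S)^2/\gamma^2$. A centered Gaussian $d\times d$ matrix $\Xi$ satisfies
\[
(\E\|\Xi\|_\op)^2\le2\log(2d)\max\{\|\E\,\Xi\Xi^\top\|_\op,\|\E\,\Xi^\top\Xi\|_\op\}.
\]
\item[(c)] \emph{(\cite[Chapter 6]{Tropp}.)} Let $Y_1,\dots,Y_n\in\R^N$ be i.i.d.\ with $\|Y_1\|^2\le M$ and $\E Y_1Y_1^\top\preceq I$. Then $\|n^{-1}\sum_tY_tY_t^\top-\E Y_1Y_1^\top\|_\op\le1/2$ with probability at least $1-2Ne^{-cn/M}$.
\item[(d)] \emph{(\cite[Chapter 8]{Ver}.)} Let $M$ have independent $1$-subgaussian entries, and let $S,S'$ be subsets of unit balls. Then $\E\sup_{a\in S,\,a'\in S'}\la a,Ma'\ra\le C(\mathrm w(S)+\mathrm w(S'))$.
\item[(e)] \emph{(\cite[Lemma 3.1]{CP}.)} For $0<\epsilon\le1$, the $d\times d$ matrices of unit norm and rank at most $r$ have an $\epsilon$-net of cardinality at most $(9/\epsilon)^{(2d+1)r}$.
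\end{itemize}
\end{lemma}

\end{document}
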